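# Worst-Case Complexity of the Approximate Level Method in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Richtárik showed that the level method retains its $O(L^2D^2/\varepsilon^2)$ complexity when its projections have relative accuracy $\rho$ of order $(\varepsilon/LD)^4$. We ask how the worst-case iteration count depends on $\rho\in[0,1]$. The answer is governed by $\kappa=\sqrt\rho\,LD/\varepsilon$. If the model is minimized exactly, or if the level parameter $\alpha$ is at least $1/3$, we find the exact critical value of $\kappa$. Below it the dimension-free bound persists. Above it, for small $\varepsilon$, the count is exponential in the dimension $n$. For $\kappa\ge8$ and large $n$, the count is $(\Theta(\kappa/\nu))^{n/2}$ with absolute constants, where $\nu=(1-\alpha)(1-\gamma)$ and $\gamma$ is the relative accuracy of the model minimization. For $\kappa\le1/4$, small $\varepsilon$ and large $n$, inexact model minimization costs a factor of exact order $(1-\gamma)^{-1}$.

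**Keywords** Level method · Approximate projections in relative scale · Nonsmooth convex minimization · Lower complexity bounds · Sensitivity analysis

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We are concerned with the problem

$$f^*:=\min_{x\in Q}f(x),\tag{1}$$

where $f$ is convex and $Q\subset\mathbb R^n$ is convex and compact, with diameter at most $D$. At $x\in Q$, an oracle returns $f(x)$ and a subgradient $f'(x)$ of norm at most $L$. Its answers at $x_0,\dots,x_k$ define the *model*

$$\hat f_k(x):=\max_{0\le i\le k}\{f(x_i)+\langle f'(x_i),x-x_i\rangle\}.$$

*Kelley's method* [1] moves to a minimizer of the model, and can need a number of steps exponential in $n$ [2, Section 3.3.2]. The *level method* of Lemaréchal, Nemirovskii and Nesterov [3] projects the current point onto a level set of the model. The standard estimate for it is $4L^2D^2/\varepsilon^2$ iterations to reach accuracy $\varepsilon$, in any dimension.

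In the *approximate level method* of Richtárik [4], the model is minimized with relative accuracy $\gamma$, and the squared step length may exceed the smallest possible one by a factor $1+\rho$. It is proved in [4] that, for suitable $\rho$ of order $(1-\gamma)^8(\varepsilon/LD)^4$, the standard estimate grows by a factor of order $(1-\gamma)^{-4}$. That paper gives no lower bounds and does not treat larger $\rho$.

Related work considers inexact oracles in bundle methods [5], projections satisfying a relaxed variational inequality [6], and relative gradient errors in smooth problems [7]. The $\lambda$-eels of [8] are a continuous analogue of approximate projections onto nested convex sets. These works do not determine the complexity of the method of [4].

**Contribution.** We ask how many iterations the method really needs for a given $\rho\in[0,1]$. Let $\alpha$ be the level parameter, and let $N_n$ be the worst-case number of iterations in dimension $n$ until the gap is at most $\varepsilon$ (see Section 2). Put

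$$\kappa:=\frac{\sqrt\rho\,LD}{\varepsilon},\qquad \nu:=(1-\alpha)(1-\gamma),\qquad 
\kappa_*:=\begin{cases}\frac{1+\alpha}{2},&\alpha\ge\frac13,\\[1mm] \sqrt{\frac{(1-\alpha)^2}{2}+2\alpha^2},&\alpha<\frac13.\end{cases}$$

(i) *Growth rate.* Our main result is that, for $\kappa\ge8$,

$$10^{-4}\,\frac\kappa\nu\ \le\ \liminf_{n\to\infty}N_n^{2/n}\ \le\ \limsup_{n\to\infty}N_n^{2/n}\ \le\ 200\,\frac\kappa\nu.\tag{2}$$

Both sides follow from explicit bounds for finite $n$ (Theorems 4.3 and 5.3).

(ii) *Critical accuracy.* Suppose that $\gamma=0$ or $\alpha\ge1/3$. For fixed $\kappa<\kappa_*$ we have $N_n=O(L^2D^2/\varepsilon^2)$ uniformly in $n$. For fixed $\kappa>\kappa_*$ and small $\varepsilon$, the count grows exponentially with $n$ (Theorems 4.1, 4.2 and 5.2). The largest tolerable $\rho$ is thus asymptotic to $\kappa_*^2(\varepsilon/LD)^2$.

(iii) *Model minimization.* For $\kappa\le1/4$, $\varepsilon\le LD/2$ and large $n$,

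$$\frac1{12\nu}\,\frac{L^2D^2}{\varepsilon^2}\le N_n\le\frac{2}{\alpha(2-\alpha)\nu}\,\frac{L^2D^2}{\varepsilon^2}\tag{3}$$

(Theorems 4.1 and 5.1). For the exact method, our analysis also lowers the constant $4$ to $16/9$.

**Contents.** Section 2 recalls the method, and Section 3 collects three geometric lemmas. Upper bounds are proved in Section 4 and lower bounds in Section 5.

**Notation.** Norms and inner products are Euclidean. We write $\theta:=\sqrt\rho$. Throughout, $0<\alpha<1$, $0\le\gamma<1$, $0\le\rho\le1$ and $0<\varepsilon<LD$.

## 2 Approximate Level Method

Define the record value, the model minimum and the *gap* by

$$f_k^*:=\min_{i\le k}f(x_i),\qquad \hat f_k^*:=\min_{x\in Q}\hat f_k(x),\qquad \delta_k:=f_k^*-\hat f_k^*.$$

The models increase with $k$. Hence the gaps are nonincreasing, and $f_k^*-f^*\le\delta_k\le LD$.

### 2.1 The Algorithm

The following is the method of [4], with $\rho$ regarded as a free parameter.

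> **Approximate Level Method.** Given $x_0\in Q$, repeat for $k\ge0$:
>
> (a) Find $x_k^*\in Q$ such that $\tilde\delta_k:=f_k^*-\hat f_k(x_k^*)\ge(1-\gamma)\delta_k$.
>
> (b) Stop if $\tilde\delta_k\le(1-\gamma)\varepsilon$.
>
> (c) Put $l_k:=f_k^*-(1-\alpha)\tilde\delta_k$ and $\mathscr L_k:=\{x\in Q:\hat f_k(x)\le l_k\}$.
>
> (d) Find $x_{k+1}\in\mathscr L_k$ with $\|x_{k+1}-x_k\|^2\le(1+\rho)\operatorname{dist}(x_k,\mathscr L_k)^2$.

Since $(1-\gamma)\delta_k\le\tilde\delta_k\le\delta_k$, the depth $h_k:=f_k^*-l_k$ satisfies

$$\nu\delta_k\le h_k\le(1-\alpha)\delta_k.\tag{4}$$

### 2.2 The Complexity Function

**Definition 2.1 (Worst-Case Complexity)** *The number $N_n$ is the supremum of $\#\{k:\delta_k>\varepsilon\}$ over all instances of (1) in $\mathbb R^n$, all starting points and oracle answers, and all choices permitted in steps (a) and (d).*

This is the quantity bounded in the proof of [4, Theorem 4.1]. The test (b) cannot succeed while $\delta_k>\varepsilon$, and it must succeed once $\delta_k\le(1-\gamma)\varepsilon$. Upper bounds on the stopping time therefore follow by replacing $\varepsilon$ with $(1-\gamma)\varepsilon$, also in $\kappa$. In all our lower bounds, $\delta_k$ equals the true error $f_k^*-f^*$.

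Clearly $N_n$ is nondecreasing in $n$. By rescaling, we assume **$L=D=1$ in all lemmas and proofs**, so that $\theta=\kappa\varepsilon$.

## 3 Approximate Projection Inequalities

Let $\bar x_k$ be the exact projection of $x_k$ onto $\mathscr L_k$, and let $d_k:=\|x_k-\bar x_k\|$. The model is $1$-Lipschitz and $\hat f_k(x_k)=f(x_k)\ge f_k^*$, so

$$d_k\ge h_k.\tag{5}$$

Our first lemma keeps the projection error proportional to $d_k$. It also retains the slack of the comparison point, as is customary for subgradient methods with a target value [9, 10].

**Lemma 3.1** *Let $y\in Q$ satisfy $\hat f_k(y)\le l_k-\sigma$, where $\sigma\ge0$. Then*

$$\|x_{k+1}-\bar x_k\|\le\theta d_k,\qquad \|\bar x_k-y\|^2\le\|x_k-y\|^2-d_k(d_k+2\sigma).\tag{6}$$

*If both $x_k$ and $x_{k+1}$ are within distance $R$ of $y$, then*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-d_k(d_k+2\sigma-2\theta R).\tag{7}$$

*Proof* Every $z\in\mathscr L_k$ satisfies $\langle x_k-\bar x_k,z-\bar x_k\rangle\le0$. Taking $z=x_{k+1}$ gives

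$$d_k^2+\|x_{k+1}-\bar x_k\|^2\le\|x_{k+1}-x_k\|^2\le(1+\rho)d_k^2,$$

which is the first claim.

Since $\hat f_k(x_k)\le l_k+d_k$, convexity allows us to take $z=(d_ky+\sigma x_k)/(d_k+\sigma)$. This yields $\langle x_k-\bar x_k,\bar x_k-y\rangle\ge\sigma d_k$. Expanding $\|x_k-y\|^2$ proves the second claim.

Finally, $\|\bar x_k-y\|\le R$ by (6), and so $\|x_{k+1}-y\|^2-\|\bar x_k-y\|^2\le2R\theta d_k$. □

For large $\kappa$, the error term can dominate when $y$ is far away. The iterates still approach nearby points.

**Lemma 3.2** *Let $\rho>0$, $r:=\nu/(8\kappa)$ and $T:=\lfloor1/(4\rho)\rfloor+1$. If $\delta_{k+T-1}>\varepsilon$, then no point within distance $2r$ of $x_k$ belongs to all of $\mathscr L_k,\dots,\mathscr L_{k+T-1}$.*

*Proof* Suppose that $y$ is such a point, and let $k\le i<k+T$. By (4) and (5), $d_i\ge\nu\varepsilon=8r\theta$. If $R:=\|x_i-y\|\le2r$, then (6) gives

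$$\|x_{i+1}-y\|\le\sqrt{R^2-d_i^2}+\theta d_i\le R-\frac{d_i^2}{4r}+\theta d_i\le R-\theta d_i\le R-8r\rho.$$

By induction, $\|x_{k+T}-y\|\le2r-8r\rho T<0$, a contradiction. □

The next lemma adapts the net argument of Dudley [11] and of Bronshtein and Ivanov [12].

**Lemma 3.3** *Let $C_0\supseteq C_1\supseteq\cdots$ be nonempty compact convex subsets of $Q$, and let $0<r\le1$. The number of indices $j$ for which $C_j$ contains a point at distance at least $r$ from $C_{j+1}$ is at most*

$$W:=\frac2r\Big(\frac{25}r\Big)^{n/2}.$$

*Proof* Fix a ball of radius $2$ centered at a point of $Q$. It has a $\sqrt r$-net with at most $(1+4/\sqrt r)^n\le(25/r)^{n/2}$ points.

Let $x\in C_j$ be at distance at least $r$ from its projection $\bar x$ onto $C_{j+1}$, and put $v:=(x-\bar x)/\|x-\bar x\|$. Choose a net point $w=x+v+z$ with $\|z\|^2\le r$. Then

$$\operatorname{dist}(w,C_{j+1})\ge\langle v,w-\bar x\rangle\ge r+1+\langle v,z\rangle,$$

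$$\operatorname{dist}(w,C_j)\le\|v+z\|\le\tfrac12(1+\|v+z\|^2)\le\tfrac r2+1+\langle v,z\rangle.$$

For fixed $w$, the sequence $\operatorname{dist}(w,C_j)$ is nondecreasing and increases by at most $1$ in total. Each net point is therefore chosen at most $2/r$ times. □

## 4 Upper Complexity Bounds

As in [2–4], we group iterations by the size of the gap. Fix $\xi>1$ and any $N$ with $\delta_{N-1}>\varepsilon$. Working backwards, split $\{0,\dots,N-1\}$ into maximal intervals $I=\{k,\dots,p\}$ with $\delta_k\le\xi\delta_p$. We call them *phases*. The $j$th phase from the end, $j\ge0$, has $\delta_p>\xi^j\varepsilon$. Hence

$$\sum_{\text{phases}}\frac1{\delta_p^2}\le\frac1{(1-\xi^{-2})\varepsilon^2},\qquad \#\{\text{phases}\}\le1+\frac{\ln(1/\varepsilon)}{\ln\xi}.\tag{8}$$

When treating one phase, we write $\delta:=\delta_p$, let $y$ minimize $\hat f_p$ on $Q$, and add a constant to $f$ so that $\hat f_p^*=0$. For $i\in I$ we then have

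$$\hat f_i(y)\le0,\qquad \delta\le f_i^*\le\delta_i\le\xi\delta,\qquad\theta\le\kappa\delta.\tag{9}$$

### 4.1 Below the Critical Accuracy

**Theorem 4.1 (Dimension-Free Bound)** *Let $\kappa<(1+\alpha)/2$, and choose $b\le1$ with $1-\alpha<b<2-2\kappa$. Then, for all $n$,*

$$N_n\le\frac{b^2}{b^2-(1-\alpha)^2}\times\frac1{\min\{\nu(2-2\kappa-\nu),\ b(2-2\kappa-b)\}}\times\frac{L^2D^2}{\varepsilon^2}.$$

*Proof* Take $\xi=b/(1-\alpha)$. Within a phase, (4) gives $\nu\delta\le h_i\le b\delta$. By (9), we may apply (7) with $\sigma=\delta-h_i\ge0$ and $R=1$. Using (5), we get

$$\|x_i-y\|^2-\|x_{i+1}-y\|^2\ge h_i\big((2-2\kappa)\delta-h_i\big).$$

The right side is concave in $h_i$. It is therefore at least $c\delta^2$, where $c$ is the minimum in the statement. Thus $|I|\le1/(c\delta^2)$, and (8) completes the proof. □

For $\kappa\le1/4$, the choice $b=1$ gives the upper bound in (3). Table 1 lists the constants obtained with $b=1$ and $\alpha=1/2$.

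| source | $\alpha$ | $\gamma$ | $\rho$ | bound on $N_n\varepsilon^2/(LD)^2$ |
|---|---|---|---|---|
| [2, 3] | $1-1/\sqrt2$ | $0$ | $0$ | $4$ |
| Theorem 4.1 | $1/2$ | $0$ | $0$ | $16/9$ |
| [4] | $1-1/\sqrt2$ | any | $O((1-\gamma)^8(\varepsilon/LD)^4)$ | above $4(1-\gamma)^{-4}$ |
| Theorem 4.1 | $1/2$ | any | $(\varepsilon/LD)^2/16$ | $\frac83(1-\gamma)^{-1}$ |

**Table 1** Dimension-free estimates.

For $\alpha\ge1/3$, Theorem 4.1 covers all $\kappa<\kappa_*$. For smaller $\alpha$, a better comparison point lies between $y$ and a center of the future iterates. We find it by the variance argument behind Jung's theorem [13].

**Theorem 4.2 (Small Level Parameters)** *Let $\gamma=0$, $\alpha<1/3$ and $\kappa<\kappa_*$. Then $N_n\le CL^2D^2/\varepsilon^2$ for all $n$, where $C$ depends only on $\alpha$ and $\kappa$.*

*Proof* Put $t:=2\alpha/(1-\alpha)\in(0,1)$ and $R:=\sqrt{(1+t^2)/2}$. Then $\kappa_*=(1-\alpha)R$ and $1-\alpha+2t\alpha=2\kappa_*R$. Choose $0<\eta<t\alpha/2$ so small that

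$$c:=2\kappa_*R-4\eta-2\kappa(R+\eta)>0.$$

Take $\xi=1+\eta$ and fix a phase $I=\{k,\dots,p\}$. By (9), $-\eta\delta\le\hat f_i^*\le0$. Since $l_i=(1-\alpha)\hat f_i^*+\alpha f_i^*$, it follows that $|l_i-\alpha\delta|\le\eta\delta$ on $I$.

For $i\in I$, let $z_i$ minimize

$$\Phi_i(z):=\max_{i\le j\le p}\big\{(1-t)\|x_j-z\|^2+t\|x_j-y\|^2\big\}$$

over $\mathbb R^n$. Put $\Psi_i:=\Phi_i(z_i)$ and $y_i:=(1-t)z_i+ty$. By optimality, $z_i=\sum_j\pi_jx_j$ for a probability vector $\pi$ supported on the indices attaining the maximum. Set $V:=\sum_j\pi_j\|x_j-z_i\|^2$ and $B:=\|z_i-y\|^2$. Then

$$V=\tfrac12\sum_{j,j'}\pi_j\pi_{j'}\|x_j-x_{j'}\|^2\le\tfrac12,\qquad V+B=\sum_j\pi_j\|x_j-y\|^2\le1,$$

and $\Psi_i=V+tB\in[0,1]$. Consequently, for $i\le j\le p$,

$$\|x_j-y_i\|^2\le\Psi_i-t(1-t)B=V+t^2B\le R^2.\tag{10}$$

Strong convexity of $\Phi_j$ also gives

$$\Psi_i\ge\Phi_j(z_i)\ge\Psi_j+(1-t)\|z_i-z_j\|^2\ge\Psi_j+\|y_i-y_j\|^2.\tag{11}$$

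Split $I$ into at most $1+\eta^{-2}$ intervals $\{i,\dots,j\}$ with $\Psi_i-\Psi_j\le\eta^2$, and fix one of them. By (10) and (11), the points $x_i,\dots,x_j$ are within distance $R+\eta$ of $y_j$.

Let $i\le s<j$. Each of $x_j,\dots,x_p$ belongs to some $\mathscr L_{s'}$ with $s\le s'<p$. Therefore

$$\hat f_s(y_j)\le(1-t)(\alpha+\eta)\delta\le l_s-(t\alpha-2\eta)\delta.$$

By (5) and (7), step $s$ reduces the squared distance to $y_j$ by at least $(1-\alpha)c\delta^2$. Hence $j-i\le1/((1-\alpha)c\delta^2)$. As $\delta\le1$, we obtain $|I|\le C'/\delta^2$ with $C'=C'(\alpha,\kappa)$, and (8) applies. □

### 4.2 Beyond the Critical Accuracy

We would like to combine Lemmas 3.2 and 3.3. However, the levels can move in both directions, so the sets $\mathscr L_i$ need not be nested. We restore nesting by rounding the levels to a grid.

**Theorem 4.3 (Upper Bound in Dimension $n$)** *If $\kappa\ge1/8$, then for all $n$,*

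$$N_n\le\frac{1+\ln(LD/\varepsilon)}{\alpha^3\rho}\Big(\frac{200\,\kappa}{\nu}\Big)^{n/2+3}.$$

*Proof* Let $r\le1$ and $T\le2/\rho$ be as in Lemma 3.2. Take $\xi=1+\alpha/2$, fix a phase $I=\{k,\dots,p\}$, and put $s:=\alpha\delta/2$. By (4) and (9),

$$s\le\delta-(1-\alpha)\xi\delta\le l_i\le\xi\delta\le3s/\alpha,\qquad i\in I.$$

Call $\lfloor l_i/(rs)\rfloor$ the *rank* of $i$. It lies between $1$ and $M:=\lfloor3/(\alpha r)\rfloor$. For $1\le j\le M$, the sets

$$C_i^j:=\{x\in Q:\hat f_i(x)\le jrs\},\qquad i\in I,$$

contain $y$ and decrease with $i$.

We claim that whenever $a$ and $a+MT$ belong to $I$, some $C_a^j$ contains a point at distance at least $r$ from $C^j_{a+MT}$.

Start at $i=a$. If one of $i+1,\dots,i+T$ has smaller rank than $i$, move to it and repeat. After at most $M-1$ moves, we reach an index $i\le a+(M-1)T$ from which no move is possible. Let $j$ be its rank. Then $C_{i+T}^j$ is contained in each of $\mathscr L_{i+1},\dots,\mathscr L_{i+T}$. By Lemma 3.2,

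$$\operatorname{dist}(x_{i+1},C^j_{i+T})>2r.$$

The point $u:=(1-r)x_{i+1}+ry$ is within distance $r$ of $x_{i+1}$, and

$$\hat f_i(u)\le(1-r)l_i\le l_i-rs<jrs.$$

So $u\in C_i^j\subseteq C_a^j$, while its distance from $C^j_{a+MT}\subseteq C^j_{i+T}$ exceeds $r$. This proves the claim.

Now apply Lemma 3.3 to each of the $M$ chains $C_k^j\supseteq C^j_{k+MT}\supseteq\cdots$. We get $\lfloor(p-k)/(MT)\rfloor\le MW$, and so

$$|I|\le2M^2TW\le\frac{72}{\alpha^2\rho r^3}\Big(\frac{25}r\Big)^{n/2}.$$

Since $\ln\xi\ge\alpha/3$, there are at most $(3/\alpha)(1+\ln(1/\varepsilon))$ phases. It remains to use $216\le25^3$ and $25/r=200\kappa/\nu$. □

**Remark 4.1** Suppose that step (d) may return *any* point of $\mathscr L_k$. By (4) and (5), the conclusion of Lemma 3.2 holds with $r=\nu\varepsilon/2$ and $T=1$. The same proof then bounds the iteration count by

$$\frac{1+\ln(LD/\varepsilon)}{\alpha^3}\Big(\frac{50LD}{\nu\varepsilon}\Big)^{n/2+3}.$$

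## 5 Lower Complexity Bounds

In each example, we prescribe the iterates and oracle answers and then recover an instance from them.

**Lemma 5.1** *Let $\alpha\le a\le1-\nu$. For $0\le k\le K$, let $x_k\in\mathbb R^n$, $0\ne g_k\in\mathbb R^n$ and $F_k>0$. Put $c_k(x):=F_k+\langle g_k,x-x_k\rangle$ and $U_k:=\min_{i\le k}F_i$. Suppose that*

- (R1) $c_i(x_j)\le F_j$ *for all $i,j$;*
- (R2) $c_i(0)\le0=c_0(0)\le c_0(x_j)$ *for all $i,j$;*
- (R3) $c_i(x_{k+1})\le aU_k$ *for $i\le k<K$;*
- (R4) $\|g_k\|\,\|x_{k+1}-x_k\|\le\sqrt{1+\rho}\,(F_k-aU_k)$ *for $k<K$;*
- (R5) $U_K>\varepsilon L_0D_0$, *where $L_0:=\max_k\|g_k\|$ and $D_0:=\operatorname{Diam}\{0,x_0,\dots,x_K\}$.*

*Then $N_n\ge K+1$.*

*Proof* Let $f:=\max_kc_k$ and $Q:=\operatorname{conv}\{0,x_0,\dots,x_K\}$. By (R1), $(F_k,g_k)$ is a valid oracle answer at $x_k$. By (R2), $f^*=\hat f_k^*=0$, and hence $\delta_k=U_k$.

The model $\hat f_k$ takes every value in $[0,U_k]$ on $Q$. Step (a) can therefore produce

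$$\tilde\delta_k=\frac{1-a}{1-\alpha}U_k\in[(1-\gamma)U_k,\,U_k],$$

which gives $l_k=aU_k$. By (R3), $x_{k+1}\in\mathscr L_k$. The constraint $c_k\le l_k$ alone implies $\operatorname{dist}(x_k,\mathscr L_k)\ge(F_k-aU_k)/\|g_k\|$, so (R4) makes $x_{k+1}$ admissible in step (d).

Finally, divide lengths by $D_0$ and function values by $L_0D_0$. By (R5), all $K+1$ gaps then exceed $\varepsilon$. □

### 5.1 Minimizing the Model Function

**Theorem 5.1 (Cost of Inexact Model Minimization)** *Let $\varepsilon\le LD/2$ and $n\ge2+L^2D^2/(12\nu\varepsilon^2)$. Then $N_n\ge L^2D^2/(12\nu\varepsilon^2)$, even for $\rho=0$.*

*Proof* Put $s:=2\varepsilon\le1$ and $K:=\lfloor1/(12\nu\varepsilon^2)\rfloor$. Take orthonormal vectors $x_0,e_0,\dots,e_K$, and define

$$F_k:=s\|x_k\|,\qquad g_k:=s\frac{x_k}{\|x_k\|}+\sqrt{1-s^2}\,e_k,\qquad x_{k+1}:=x_k-\nu F_kg_k.$$

Then $\|g_k\|=1$ and $c_k(x)=\langle g_k,x\rangle$. Let $q:=\sqrt{1-\nu(2-\nu)s^2}$ and $\mu:=1-\nu s^2$. These satisfy $q^2\le\mu\le q$ and $\mu\ge1-\nu$.

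By induction, $\|x_k\|=q^k$, and $x_{k+1}-\mu x_k$ is a multiple of $e_k$. It follows that

$$c_i(x_j)=(\mu/q)^{i-j}F_j\quad(i\ge j),\qquad c_i(x_{k+1})=(\mu/q)^{k-i}(1-\nu)F_k\quad(i\le k).$$

Since $U_k=F_k$ and $(1-\nu)F_k\le F_{k+1}$, conditions (R1)–(R4) hold with $a=1-\nu$.

For $i\ge j$ we have $\|x_i-x_j\|^2=q^{2j}(1+q^{2(i-j)}-2\mu^{i-j})\le1$, so $D_0=1$. Bernoulli's inequality gives $q^{2K}\ge1-8K\nu\varepsilon^2\ge1/3$. Thus $F_K=2\varepsilon q^K>\varepsilon$, which is (R5). □

This completes the proof of (3).

### 5.2 The Critical Accuracy

We use the Johnson–Lindenstrauss lemma [14] in the following form. There is an absolute constant $C$ such that, if $0<\eta<1$ and $n\ge C\eta^{-2}\ln M$, any $M\ge2$ unit vectors in a Hilbert space can be replaced by vectors in $\mathbb R^n$ while changing each entry of their Gram matrix by at most $\eta$.

**Theorem 5.2 (Sharpness of the Threshold)** *Fix $\alpha$, $\gamma$ and $\kappa>\kappa_*$, and let $\rho=(\kappa\varepsilon/LD)^2$. For every sufficiently small $\varepsilon/(LD)$, there is $c>0$ such that $N_n\ge\exp(cn)$ for all large $n$.*

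*Proof* Put $u:=\min\{\frac12,\frac{1-\alpha}{1+\alpha}\}$. Substitution shows that

$$\kappa_*^2=\frac{(1-\alpha)^2}{4u}+\frac{\alpha^2}{1-u}.$$

Fix $\zeta\in(1,\kappa/\kappa_*)$ and let $\delta:=\zeta\varepsilon$. For $0<\beta\le\alpha$ and small $\varepsilon$, define $\tau,q\in(0,1)$ by

$$\tau:=\frac{\beta\delta}{\sqrt{1-u}},\qquad1-q^2=\frac{(1-\beta)^2\delta^2}{u(1-\tau^2)}.$$

Let $v,e_0,e_1,\dots$ be orthonormal, and consider the unit vectors

$$x_k:=\sqrt{1-u}\,v+\sqrt{u(1-q^2)}\sum_{j\ge0}q^je_{k+j},\qquad g_k:=\tau v+\sqrt{1-\tau^2}\,e_k.$$

They satisfy $\|x_i-x_j\|^2=2u(1-q^{|i-j|})\le1$ and

$$\langle g_i,x_j\rangle=\begin{cases}\beta\delta,&i<j,\\ \beta\delta+(1-\beta)\delta q^{i-j},&i\ge j.\end{cases}\tag{12}$$

For $\beta=\alpha$ and small $\varepsilon$,

$$\frac{\|x_{k+1}-x_k\|^2}{(1-\alpha)^2\delta^2}=\frac2{(1+q)(1-\tau^2)}=1+\kappa_*^2\delta^2+O(\delta^4)<1+\rho.$$

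Fix such an $\varepsilon$. By continuity, we can then fix $\beta<\alpha$ so that we still have

$$\|x_{k+1}-x_k\|<\sqrt{1+\rho}\,(1-\alpha)\delta.\tag{13}$$

The left side does not depend on $k$.

Apply the Johnson–Lindenstrauss lemma to $x_0,\dots,x_K,g_0,\dots,g_K$, keeping the same names for the new vectors. Put $F_k:=\langle g_k,x_k\rangle$, so that $c_k$ is linear and $|F_k-\delta|\le\eta$. By (12), conditions (R1)–(R3) hold with $a=\alpha$ as soon as

$$2\eta\le(1-\beta)(1-q)\delta,\qquad\eta\le\beta\delta,\qquad\beta\delta+\eta\le\alpha(\delta-\eta).$$

Conditions (R4) and (R5) hold for small $\eta$, by (13) and $\delta>\varepsilon$. None of these restrictions on $\eta$ depends on $K$. Hence $N_n\ge K+1$ whenever $n\ge C\eta^{-2}\ln(2K+2)$. □

### 5.3 The Growth Rate

To match Theorem 4.3, the iterates must visit about as many places as a packing argument permits, using steps of length about $\nu\varepsilon$. A long spherical curve will separate iterates that are far apart in time.

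We build this curve with the Lovász local lemma [15, Chapter 5]. It states that finitely many events can all be avoided if each has probability at most $p$, each is mutually independent of all but at most $\Delta$ of the others, and $\mathrm e\,p(\Delta+1)\le1$.

**Lemma 5.2** *Let $d\ge1$ be an integer, $0<\eta\le1/12$ and $M:=(12\eta)^{1-d}/1200$. There is a $2$-Lipschitz map $P$ from $[0,M]$ to the unit sphere of $\mathbb R^{d+3}$ such that*

$$\|P(s)-P(t)\|\ge\eta/2\qquad\text{whenever }|s-t|\ge1.$$

*Proof* If $M<1$, a constant map works. Otherwise put $B:=\lceil M\rceil+1\le3M$. Choose $w(0),\dots,w(B)$ independently and uniformly from the ball of radius $1/2$ about the origin of $\mathbb R^d$. Linear interpolation gives a $1$-Lipschitz curve $w$ on $[0,B]$.

For integers $0\le i<j<B$, let $A_{ij}$ be the event that $\|w(i+s)-w(j+s)\|<2\eta$ for some $s\in[0,1]$. Fix an $\eta/2$-net of $[0,1]$ with at most $2/\eta$ points. If $A_{ij}$ occurs, the norm is below $3\eta$ at some net point $s$.

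If $s\le1/2$, condition on all vertices except $w(i)$; otherwise condition on all except $w(j+1)$. The remaining vertex enters the difference once, with a coefficient of modulus at least $1/2$. It must therefore lie in a given ball of radius $6\eta$. Hence

$$\Pr(A_{ij})\le\frac2\eta(12\eta)^d=\frac1{50M}.$$

Each event shares a vertex with at most $6B\le18M$ events, itself included. Since $18\mathrm e<50$, some choice of the vertices avoids all the events. For this choice, put

$$\omega(s):=\Big(w(s),\frac{\cos2\pi s}{2\pi},\frac{\sin2\pi s}{2\pi}\Big),\qquad P(s):=\Big(\omega(s),\sqrt{1-\|\omega(s)\|^2}\Big).$$

The curve $\omega$ is $\sqrt2$-Lipschitz and stays in the ball $\|\omega\|^2\le1/2$. On that ball, the lift to the sphere is $\sqrt2$-Lipschitz. So $P$ is $2$-Lipschitz.

Let $t-s\ge1$, and let $j\ge1$ be an integer nearest to $t-s$. If $|t-s-j|\ge\eta$, the circular components are at distance at least $2\eta/\pi\ge\eta/2$. Otherwise $s+j<B$, and

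$$\|w(s)-w(t)\|\ge\|w(s)-w(s+j)\|-\eta\ge\eta.\qquad\square$$

We can now prove the main lower bound.

**Theorem 5.3 (Lower Bound in Dimension $n$)** *Let $\kappa\ge8$ and*

$$m:=2\lceil256/\rho\rceil+2\lceil\log_2\log_2(\kappa/\nu)\rceil+5.$$

*Then, for all $n\ge m$,*

$$N_n\ge\Big(\frac{\kappa}{10^4\,\nu}\Big)^{(n-m)/2}.$$

*Proof* Since $N_n\ge1$, we may assume that $\kappa/\nu>10^4$. Put

$$\delta:=4\varepsilon,\qquad h:=\nu\delta,\qquad\chi:=\frac\theta h=\frac\kappa{4\nu}>2500,\qquad H:=\frac4{\theta h}=\frac\kappa{\nu\rho}>10^4.$$

Let $S:=\lceil256/\rho\rceil$ and $J:=\lceil\log_2\log_2(\kappa/\nu)\rceil$. Apply Lemma 5.2 with $d:=n-m+1$ and $\eta:=4/\sqrt\chi<1/12$, and set $K:=\lfloor HM\rfloor$. Then

$$K+1>HM\ge(12\eta)^{1-d}=\Big(\frac\kappa{9216\,\nu}\Big)^{(n-m)/2}.\tag{14}$$

We will construct $X_k,G_k\in\mathbb R^{n-1}$, $0\le k\le K$, such that

$$\langle G_i,X_i-X_j\rangle\ge0\ \text{ for all }i,j,\qquad\langle G_i,X_i-X_j\rangle\ge h\ \text{ for }i<j,\tag{15}$$

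$$\|G_k\|\,\|X_{k+1}-X_k\|\le\sqrt{1+\rho}\;h\quad\text{for }k<K,\tag{16}$$

$$\|X_k\|^2\le2,\qquad\|G_k\|^2\le4/3,\qquad\langle G_k,X_k\rangle\ge\delta.\tag{17}$$

The vectors consist of orthogonal blocks. Every block contributes a nonnegative amount to the inner product in (15). For each positive lag $j-i$, one block contributes at least $h$. We use the weights $\tau_b:=2^{-b-1}\theta$, $0\le b\le J$, which satisfy $\sum_b\tau_b^2\le\rho/3$.

*Step 1: lags up to $S$.* Let $e_k$ be the standard basis of $\mathbb R^{2S}$, with indices taken modulo $2S$, and put

$$z_k:=h\sum_{j=0}^{S-1}\Big(1-\frac jS\Big)e_{k+j}.$$

Then $\langle e_i,z_i-z_j\rangle$ is always nonnegative, and it equals $h$ for $1\le j-i\le S$. Moreover,

$$z_k-z_{k+1}=he_k-\frac hS\sum_{j=1}^Se_{k+j},\qquad\|z_k-z_{k+1}\|^2=h^2\Big(1+\frac1S\Big).$$

The remaining blocks are indexed by $b=0,\dots,J$. Block $b$ of $X_k$ will be $R_bP_b(k)$, and block $b$ of $G_k$ will be $\tau_bP_b(k)$, where $P_b(k)$ is a unit vector. Its contribution to (15) is

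$$\tfrac12\tau_bR_b\|P_b(i)-P_b(j)\|^2\ge0.\tag{18}$$

Each of these blocks will move slowly:

$$R_b\|P_b(k+1)-P_b(k)\|\le\tau_bh.\tag{19}$$

*Step 2: lags of at least $H$.* Take $R_0:=1$ and $P_0(k):=P(k/H)\in\mathbb R^{d+3}$. Then (19) holds because $2/H=\tau_0h$. If $j-i\ge H$, Lemma 5.2 shows that (18) is at least $\theta\eta^2/16=h$.

*Step 3: lags between $S$ and $H$.* We use a direct sum of circles of different sizes, as in classical embeddings of snowflaked lines [16]. Here the periods can grow doubly exponentially, so few circles are needed. Define

$$t_b:=2^{\,2^b+2b+7}/\rho,\qquad0\le b\le J.$$

Then $t_0=256/\rho\le S$, $t_J\ge H$, and $\tau_b^2t_{b-1}^2=2t_b$ for $b\ge1$. For $1\le b\le J$, put

$$H_b:=\min\{t_b,H\},\qquad R_b:=\frac{\tau_bhH_b}\pi,\qquad P_b(k):=\Big(\cos\frac{\pi k}{H_b},\ \sin\frac{\pi k}{H_b}\Big).$$

Condition (19) holds, and $R_b\le2^{1-b}/\pi$.

Let $t=j-i$ satisfy $S<t<H$. There is $b\ge1$ with $t_{b-1}<t\le H_b$. For this $b$,

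$$\|P_b(i)-P_b(j)\|=2\sin\frac{\pi t}{2H_b}\ge\frac{2t}{H_b}.$$

Hence (18) is at least

$$\frac{2h\tau_b^2t^2}{\pi H_b}\ge\frac{4h\,t_b}{\pi H_b}\ge h.$$

*Step 4: assembling the blocks.* Set

$$X_k:=\big(z_k,R_0P_0(k),\dots,R_JP_J(k)\big),\qquad G_k:=\big(e_k,\tau_0P_0(k),\dots,\tau_JP_J(k)\big).$$

Their dimension is $2S+d+3+2J=n-1$. Steps 1–3 prove (15). By (19) and $\rho\le1$,

$$\|G_k\|^2\|X_{k+1}-X_k\|^2\le\Big(1+\frac\rho3\Big)\Big(1+\frac\rho{256}+\frac\rho3\Big)h^2\le(1+\rho)h^2,$$

which is (16). For (17), we have $\|G_k\|^2\le1+\rho/3$ and

$$\|X_k\|^2\le h^2S+\sum_bR_b^2\le\frac{257}{\chi^2}+1+\frac4{3\pi^2}<2,\qquad\langle G_k,X_k\rangle\ge\tau_0R_0=\frac{\kappa\varepsilon}2\ge\delta.$$

*Step 5: the instance.* One more coordinate and one initial cut fix the minimum of the model. Put

$$x_0:=(X_0,1),\qquad g_0:=(0,\delta),\qquad x_{k+1}:=(X_k,1-\nu),\qquad g_{k+1}:=(G_k,0)$$

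for $0\le k\le K$, and let all values $F_k$ equal $\delta$. We check Lemma 5.1 for these $K+2$ points with $a=1-\nu$, so that $aU_k=\delta-h$.

The function $c_0$ is $\delta$ times the last coordinate. Conditions (R1) and (R3) therefore follow from (15), and (R2) follows from the last inequality in (17). Condition (R4) is (16), except at the first step, where $\|g_0\|\,\|x_1-x_0\|=h$. Finally, $\delta\le\theta/2\le1/2$, and (17) gives $L_0\le2/\sqrt3$ and $D_0\le3$. Thus $L_0D_0<4$, which is (R5). The theorem follows from (14). □

Theorems 4.3 and 5.3 together prove (2). The dimension need not be very large for this behavior to appear.

**Corollary 5.1** *There is $C=C(\alpha,\gamma)$ such that, whenever $\kappa\ge8$ and $n\ge CL^2D^2/\varepsilon^2$,*

$$\Big(\frac{\kappa}{2\cdot10^4\,\nu}\Big)^{n/2}\le N_n\le\Big(\frac{400\,\kappa}\nu\Big)^{n/2}.$$

*Proof* We have $\varepsilon^{-2}=\kappa^2/\rho$. Hence the logarithms of

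$$(\kappa/\nu)^{m/2}\qquad\text{and}\qquad\frac{1+\ln(1/\varepsilon)}{\alpha^3\rho}\Big(\frac{200\kappa}\nu\Big)^3$$

are $O(\varepsilon^{-2})$, with constants depending only on $\alpha$ and $\gamma$. Both quantities are therefore at most $2^{n/2}$ if $C$ is large enough. Apply Theorems 4.3 and 5.3. □

## 6 Concluding Remarks

Projections of relative accuracy $\rho$ preserve the dimension-free guarantee of the level method down to accuracies of order $\sqrt\rho\,LD$. At finer accuracies and in high dimension, the worst-case cost is $(\Theta(\sqrt\rho\,LD/(\nu\varepsilon)))^{n/2}$. By Remark 4.1, such projections then improve on an arbitrary choice of a point in the level set by only a factor of order $\sqrt\rho$ in the base.

The lower bounds use adversarial answers to the two subproblems, and a particular solver may do better. For $\alpha<1/3$ and $\gamma>0$, we have located the critical value only within $[(1+\alpha)/2,\kappa_*]$. At the customary choice $\alpha=1-1/\sqrt2$, this interval lies inside $[0.646,0.650]$. We have not determined the behavior at $\kappa=\kappa_*$, nor in the regime of fixed $n$ and $\varepsilon\to0$, where Theorem 5.3 eventually ceases to apply.
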